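# Semidefinite Programming with almost quadratic amortized work per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard first-order methods that solve semidefinite programs to accuracy $\epsilon$ in about $1/\epsilon$ iterations evaluate a function of a dense matrix at every iteration. We show that almost all of this cost can be removed, without assumptions on rank or spectral gaps. Consider $m$ linear inequalities on a positive semidefinite $n\times n$ matrix of unit trace, with coefficient matrices of spectral norm at most one and input size $N$. For every fixed $\delta>0$, we give a randomized algorithm that finds an $\epsilon$-feasible matrix or a certificate of infeasibility in $\tilde O((N+n^2)\epsilon^{-1-\delta})$ operations. Up to logarithms and the factor $\epsilon^{-\delta}$, this is what mirror-prox would cost if matrices could be multiplied in quadratic time. The method extends to monotone linear complementarity problems over products of semidefinite cones that are normalized in the trace norm and have a solution of bounded trace. In that generality, writing out a block of order $n$ costs an additional $\tilde O(n^{19/8}\epsilon^{-\delta})$. The bounds count exact arithmetic operations and use known fast rectangular matrix multiplication.

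## 1 Introduction

Large semidefinite programs are commonly solved by first-order methods. An iteration applies the problem data and then evaluates a function of a dense $n\times n$ matrix: a projection onto the semidefinite cone for ADMM, or an exponential for mirror-prox. This evaluation takes about $n^3$ operations with standard eigensolvers and $n^{\omega+o(1)}$ in theory, where $\omega$ is the exponent of matrix multiplication.

Rontsis, Goulart and Nakatsukasa [19] replaced the eigendecomposition in ADMM by a warm-started block eigensolver. They proved that summable errors preserve convergence and infeasibility detection, and observed large speedups with little change in the iteration count. As they point out, the cost is close to quadratic only when nearly all eigenvalues have the same sign. Later work studies truncated projections near low-rank solutions [9], randomized projections [12], inexact primal-dual steps [18] and polynomial filters [22]. This leaves a basic question. Can one keep the $1/\epsilon$ iteration count and pay almost quadratic time per iteration, *whatever the rank*?

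The usual benchmark is the problem
$$
p^\star=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{i\le m}\ \langle A_i,X\rangle=\min_{y\ge0,\ \|y\|_1=1}\lambda_{\max}\Big(\sum_i y_iA_i\Big),\qquad \|A_i\|_2\le1. \tag{1}
$$
Let $N$ be $m$ plus the total number of nonzeros in the $A_i$. The published bounds known to us follow two routes. One evaluates the matrix exponential in full. The other applies it to random vectors [2, 3, 6], at the price of a higher power of $1/\epsilon$.

| Method | Operations, up to logarithms |
|---|---|
| Mirror-prox and smoothing [14, 16] | $(N+n^{\omega+o(1)})\,\epsilon^{-1}$ |
| Sketched multiplicative weights [6] | $N\epsilon^{-2}+\min(N,n^2)\,\epsilon^{-5/2}$ |
| Theorem 2.2, for any fixed $\delta>0$ | $(N+n^2)\,\epsilon^{-1-\delta}$ |

Our approach groups the iterations into nested windows. Inside a window we take proximal steps on a factor $V$ of the iterate $X=VV^T$. These steps are not convex in general, so each window adds a small exponential term that keeps them convex. As a result, a window of $\ell$ iterations involves only matrices of norm about $\ell$, whose functions are approximated by polynomials of degree about $\ell^{1/2}$. The change of the iterate over the window is estimated from about $\ell^2$ random vectors. Multiplying all of these by one matrix costs $O(n^2\ell^{1/2})$ when $\ell\le n^{3/8}$, so the window costs about $n^2\ell$. Longer windows can afford dense matrix functions.

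Several ingredients are borrowed. Factored iterates go back to Burer and Monteiro [5]. Each level of our recursion resembles dual extrapolation [15]. The guarantee passed between levels is modelled on the relaxed proximal oracle of Carmon, Jin, Sidford and Tian [7], who also sample differences of iterates. Nested variance reduction appears in [25], and batching by rectangular multiplication in [8]. To recover explicit matrices we use a weight floor in the spirit of [11] and the deflation idea of Hutch++ [13]. The new step is a regret bound for factors that reproduces itself from one level to the next (Lemma 3.2).

Our results concern complexity. The method is not ADMM, it measures solutions in the trace norm, and its logarithmic factors are large. We make no claim about practical speed.

*Notation used.* $\mathbb E$ is the space of symmetric block-diagonal matrices with blocks of orders $n_1,n_2,\dots$. We put $\nu=\sum n_i$ and $s=\sum n_i^2$. The spectral, trace and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$, and $\Pi_+$ is the projection onto the semidefinite cone. A *factor* is a row of $\nu\times\nu$ *panels*, each block diagonal but not necessarily symmetric. When two factors are compared, the narrower is padded with zeros on the right. We will often use
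$$
\|VV^T-UU^T\|_*\le\|V-U\|_F\,\|V+U\|_F. \tag{2}
$$
The notation $\tilde O$ hides a polynomial in $\log(2\nu/\epsilon)$ that depends only on $\delta$. An exact arithmetic operation, a random sign and a Gaussian sample each have unit cost.

## 2 An approximate multilevel method

We consider the complementarity problem
$$
\text{find } X\in\mathbb E \text{ with }\quad X\succeq0,\qquad F(X):=\mathcal MX+C\succeq0,\qquad \langle F(X),X\rangle=0, \tag{$\mathcal P$}
$$
where $\mathcal M:\mathbb E\to\mathbb E$ is linear. This form includes the KKT conditions of semidefinite programs with linear or convex quadratic objectives. Scalar inequalities correspond to blocks of order one.

**Assumption A.** For all $X\in\mathbb E$ we have $\langle\mathcal MX,X\rangle\ge0$ and $\|\mathcal MX\|_2\le\|X\|_*$. Moreover $\|C\|_2\le1$, and $(\mathcal P)$ has a solution $X^\star$ with $\operatorname{tr}X^\star\le1$.

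Given a bound on the trace of a solution, the normalizations are obtained by scaling $X$ and $F$. Monotonicity gives
$$
\langle F(X),X-X^\star\rangle\ge0\qquad\text{for all }X\succeq0. \tag{3}
$$
We call $X\succeq0$ an *$\epsilon$-solution* if $F(X)\succeq-\epsilon I$ and $\langle F(X),X\rangle\le\epsilon$.

Fix $\epsilon\in(0,1)$ and an integer $J\ge1$, and set
$$
\lambda=\lceil c_J\log(2\nu/\epsilon)\rceil,\qquad \beta=e^{-\lambda},\qquad R_j=\lambda^{2(J-j+1)},\qquad R=R_{-1},
$$
$$
w_j=16R(8\lambda)^j,\qquad u_j=2w_{j-1}=\frac{w_j}{4\lambda}.
$$
For an integer $K$ with $2\le K\le2R^2/\epsilon$, put $L=K^J$ and $\xi=(KR)^{-2}$.

Call a quantity *moderate* if it is at most $(\nu\lambda/\epsilon)^c$, with $c$ depending only on $J$. We take $c_J$ so large that $\lambda$ exceeds the constants depending on $J$ that occur below, and that each of the finitely many moderate bounds we use is at most $\beta^{-1/20}$. In particular $w_J\le R^2/\lambda$.

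> **Algorithm 1.** $\mathrm{STEP}(j,U,G)$, for a level $j$, a factor $U$ and $G\in\mathbb E$
>
> 1. **if** $j=0$:
> 2. $\qquad V=(I+G/w_0)^{-1}U$
> 3. $\qquad$ **return** $G'\approx G+\mathcal M(VV^T-UU^T)$
> 4. $H\leftarrow0$
> 5. **repeat** $K$ times:
> 6. $\qquad V=\big[\,(I+H/w_j)^{-1}U\quad\ \sqrt\beta\,e^{-H/(2u_j)}\,\big]$
> 7. $\qquad G'\approx G+\mathcal M(VV^T-UU^T)$
> 8. $\qquad H\leftarrow H+\mathrm{STEP}(j-1,V,G')$
> 9. **return** $H$

The matrices $G'$ and $H$ are stored. The factors are defined exactly by lines 2 and 6, but in general they are never formed. Section 3 specifies the errors allowed in lines 3 and 7.

**Theorem 2.1.** *Fix $\delta>0$ and let Assumption A hold. There are randomized algorithms that apply $\mathcal M$ at most $\tilde O(1/\epsilon)$ times and, with probability at least $0.99$, do the following.*

*(i) Using $\tilde O(s\,\epsilon^{-1-\delta})$ other operations, return the blocks of order one of an $\epsilon$-solution $X$, and a matrix $S$ with $\|S-F(X)\|_2\le\epsilon$.*

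*(ii) Using $\tilde O\big(s\,\epsilon^{-1-\delta}+\epsilon^{-\delta}\sum_in_i^{19/8}\big)$ other operations, return all blocks of an $\epsilon$-solution.*

For problem (1), where $\nu=n+m$, the additional term in (ii) can be removed.

**Theorem 2.2.** *Fix $\delta>0$ and let $A_1,\dots,A_m$ be as in (1). With probability at least $0.99$, and in $\tilde O((N+n^2)\epsilon^{-1-\delta})$ operations, one can compute a number $\hat p$, a matrix $X\succeq0$ of unit trace and a probability vector $y$ such that*
$$
\lambda_{\max}\Big(\sum_iy_iA_i\Big)\le\hat p\le\min_i\langle A_i,X\rangle+\epsilon .
$$
*Thus, if $\hat p<0$, then $y$ certifies that no positive semidefinite matrix of unit trace satisfies all the inequalities $\langle A_i,\cdot\rangle\ge0$. Otherwise $X$ satisfies them up to $\epsilon$.*

Section 3 analyses Algorithm 1 under a deterministic condition on its errors. Section 4 derives the two theorems. Section 5 shows how to meet the condition at the stated cost.

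## 3 The behaviour of the approximate iteration

Throughout this section we study one run of $\mathrm{STEP}(J,U^0,F(X^0)+P)$, where $U^0$ has one panel and
$$
X^0=U^0(U^0)^T,\qquad \|U^0\|_F^2\le R_J,\qquad 0\preceq P\preceq I/L. \tag{4}
$$

Each execution of lines 2–3 or lines 6–7 is a *node*, whose level is that of the current call. At node $v$, write $U_v,V_v,G_v$ for $U,V,G'$, and put
$$
X_v=V_vV_v^T,\qquad d_v^2=\|V_v-U_v\|_F^2+\beta,\qquad \zeta_v=G'-G-\mathcal M(X_v-U_vU_v^T).
$$
The descendants of $v$ are the nodes created during the ensuing call in line 8. We write $a\le v$ if $a$ equals $v$ or is a descendant of $v$.

Nodes of level zero are *leaves*. They play the role of iterations and are indexed by $k$. Let $\ell_v$ be the number of leaves $k\le v$. There are $L$ leaves and at most $3L$ nodes, and $\sum_v\ell_v=(J+1)L$. Every call returns the sum of $G_k$ over its leaves, and
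$$
G_v=F(X_v)+P+\sum_{a\ge v}\zeta_a. \tag{5}
$$

We order the nodes by time of creation. A node of level $j$ is *regular* if the matrix inverted in its definition is positive definite and $\|V_v\|_F^2\le R_{j-1}$. The run is *accurate* if
$$
\Big\|\sum_{v\in\mathcal I}\ell_v\zeta_v\Big\|_2\le\xi\Big(\sum_{v\in\mathcal I}d_v^2\Big)^{1/2} \tag{6}
$$
for every interval $\mathcal I$ of consecutive nodes that precede the first irregular node, if there is one. This condition takes the place of summability: it asks the errors to cancel like a random walk.

For such nodes in an accurate run, (2), (5) and (6) give
$$
d_v\le3\sqrt R,\qquad \|X_v-U_vU_v^T\|_*\le2\sqrt R\,d_v,\qquad \|\zeta_v\|_2\le\xi d_v/\ell_v,\qquad \|G_v\|_2\le2R. \tag{7}
$$

A *segment* consists of all nodes created, directly or recursively, during the first $i\ge1$ passes through the loop of some call. The single node of a call of level zero is also a segment. For a segment $\mathcal N$, let $j$ and $U$ be the level and input factor of that call, and put
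$$
H=\sum_kG_k,\qquad D=\sum_{v\in\mathcal N}d_v^2,\qquad \Delta_k=\sum_{v\in\mathcal N,\ v\ge k}\zeta_v .
$$
Sums over $k$ run over the leaves of $\mathcal N$.

**Lemma 3.1.** *In an accurate run, every segment preceding the first irregular node satisfies*
$$
\Big\|\sum_k\Delta_k\Big\|_2\le\xi\sqrt D,\qquad \Big|\sum_k\langle\Delta_k,X_k-UU^T\rangle\Big|\le\frac D{4K^2}.
$$

*Proof.* A segment is an interval and $\sum_k\Delta_k=\sum_{v\in\mathcal N}\ell_v\zeta_v$, so the first bound is (6).

For the second, telescope $X_k-UU^T$ along the path to $k$. With all nodes ranging over $\mathcal N$, the sum equals
$$
\sum_a\Big\langle\sum_{v\le a}\ell_v\zeta_v+\ell_a\sum_{v>a}\zeta_v,\ X_a-U_aU_a^T\Big\rangle .
$$
The set $\{v\le a\}$ is an interval. The first argument therefore has spectral norm at most $\xi(e_a+f_a)$, where
$$
e_a^2=\sum_{v\le a}d_v^2,\qquad f_a=\sum_{v>a}\frac{\ell_a}{\ell_v}d_v .
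$$
Each path has at most $J+1$ nodes. Hence $\sum_ae_a^2\le(J+1)D$ and
$$
\sum_af_a^2\le J\sum_vd_v^2\sum_{a<v}\frac{\ell_a}{\ell_v}\le J^2D.
$$
By (7) and Cauchy–Schwarz, the sum has absolute value at most $4(J+1)\sqrt R\,\xi D\le D/(4K^2)$. ∎

The next lemma is the central estimate. Define $\tau_0=w_0\beta$ and $\tau_j=K\tau_{j-1}+(u_j+2)\beta\nu$. Each $\tau_j/\beta$ is moderate, so $\tau_j\le\sqrt\beta$.

**Lemma 3.2.** *In an accurate run, every segment preceding the first irregular node satisfies $H\succeq-\frac23w_jI$. Moreover, for every factor $W$ of the same width as $U$,*
$$
\sum_k\langle G_k,X_k-WW^T\rangle+\Phi\le w_j\|W-U\|_F^2-\frac D{K^2}+\tau_j, \tag{8}
$$
*where $\Phi=0$ if $j=0$, and $\Phi=u_j\beta\operatorname{tr}e^{-H/u_j}$ otherwise.*

*Proof.* Suppose that $wI+Q\succ0$. The function $q_Q(W)=\langle Q,WW^T\rangle+w\|W-U\|_F^2$ is then minimized at $V=(I+Q/w)^{-1}U$, and
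$$
q_Q(W)=q_Q(V)+\langle wI+Q,(W-V)(W-V)^T\rangle. \tag{9}
$$
We argue by induction on $j$.

*Part 1: Level zero.* Here $H=G'$, so the bound on $H$ follows from (7). Let $d=d_k$ and $r=\|W-V\|_F$. Since $\|G\|_2\le2R$, identity (9) gives
$$
\langle G,VV^T-WW^T\rangle\le w_0\|W-U\|_F^2-16R(d^2-\beta)-14Rr^2 .
$$
By (7), $\|G'-G\|_2\le3\sqrt R\,d$. Using (2) and $d\le3\sqrt R$, we get
$$
\langle G'-G,VV^T-WW^T\rangle\le3\sqrt R\,d\,r\,(2\sqrt R+r)\le3Rd^2+12Rr^2 .
$$
Adding the two inequalities proves (8).

*Part 2: The inductive step.* Write $w=w_j$ and $u=u_j$. Let $H_t$ be the value of $H$ after $t$ passes, and let $V_t=[V_t'\ \ V_t'']$ be the factor that line 6 associates with $H_t$. Pass $t$ uses $V_{t-1}$.

For $t\le i$, regularity gives $\beta\operatorname{tr}e^{-H_{t-1}/u}\le R\le1/\beta$, and hence
$$
H_{t-1}\succeq-2\lambda uI=-\tfrac12wI. \tag{10}
$$
By induction $H_t-H_{t-1}\succeq-w_{j-1}I$. Thus $H_t\succeq-\frac23wI$, and $V_t$ is well defined.

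Consider the potential $\psi(Q)=\min_Wq_Q(W)-u\beta\operatorname{tr}e^{-Q/u}$. We claim that
$$
\psi(H_t)-\psi(H_{t-1})\ge\langle H_t-H_{t-1},V_tV_t^T\rangle+u\|V_t-V_{t-1}\|_F^2. \tag{11}
$$
For the first term of $\psi$, apply (9) with $Q=H_{t-1}$ and $W=V_t'$. Since $wI+H_{t-1}\succeq uI$, we obtain
$$
\min q_{H_t}-\min q_{H_{t-1}}\ge\langle H_t-H_{t-1},V_t'V_t'^T\rangle+u\|V_t'-V_{t-1}'\|_F^2 .
$$
For the second term, put $Y_t=\beta e^{-H_t/u}=(V_t'')^2$. With the relative entropy $\mathrm{KL}$ of Appendix A, Lemma A.1(i) gives
$$
u(\operatorname{tr}Y_{t-1}-\operatorname{tr}Y_t)-\langle H_t-H_{t-1},Y_t\rangle=u\,\mathrm{KL}(Y_t\|Y_{t-1})\ge u\|V_t''-V_{t-1}''\|_F^2 .
$$
These two inequalities add up to (11).

Apply the induction hypothesis to the recursive call of pass $t$, with $W=V_t$, and drop its nonnegative term $\Phi$. Let $D_t$ be the value of $D$ for that call, and let $\Sigma=\sum_{t\le i}\|V_t-V_{t-1}\|_F^2$. Using $w_{j-1}=u/2$, inequality (11) and $\psi(0)=-u\beta\nu$, we get
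$$
\sum_k\langle G_k,X_k\rangle\le\psi(H_i)+u\beta\nu-\frac u2\Sigma-\frac1{K^2}\sum_{t\le i}D_t+K\tau_{j-1}.
$$
Since $\|V_0-U\|_F^2=\beta\nu$, we have $\|V_{t-1}-U\|_F^2\le K(\beta\nu+\Sigma)$. The nodes of level $j$ therefore contribute at most $K^2(\Sigma+2\beta\nu)$ to $D$. Finally, $u\ge2$ and $\psi(H_i)\le q_{H_i}(W)-\Phi$. This proves (8). ∎

**Proposition 3.3.** *In an accurate run every node is regular. Lemmas 3.1 and 3.2 therefore apply to the whole run.*

*Proof.* Suppose that all nodes before $v$ are regular, and let $j$ be the level of $v$. Its input $U$ satisfies $\|U\|_F^2\le R_j$. If $j=0$, then $\|V_v\|_F\le2\|U\|_F$ by (7). If $v$ is the first node of a call of positive level, then $\|V_v\|_F^2\le R_j+\beta\nu$. In both cases $v$ is regular.

Otherwise, consider the segment formed by the completed passes of the current call, and write $V_v=[V'\ \ V'']$. Lemma 3.2 shows that $I+H/w_j\succeq I/3$, so $\|V'\|_F^2\le9R_j$. Taking $W=(X^\star)^{1/2}$ in (8) gives
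$$
u_j\|V''\|_F^2\le4w_jR_j+1-\frac D{K^2}+\sum_k\langle G_k,X^\star-X_k\rangle .
$$
We split $G_k$ according to (5).

- The terms $F(X_k)+P$ contribute at most $1$, by (3) and (4).
- Each of the at most $J$ nodes $a$ above the call has $\ell_a$ at least the number of leaves in the segment. By (7), their errors contribute at most $6J\xi R^{3/2}\le1$.
- By Lemma 3.1, the terms $\Delta_k$ contribute at most $2R\xi\sqrt D+D/(4K^2)\le1+D/(2K^2)$.

Hence $\|V''\|_F^2\le16\lambda R_j+1$, and $\|V_v\|_F^2\le\lambda^2R_j=R_{j-1}$. ∎

## 4 Proof of Theorems 2.1 and 2.2

Take $J=\lceil5/\delta\rceil$. We use Proposition 5.1 below, which states that a run costs $3L$ applications of $\mathcal M$ and $\tilde O(K^{9/2}sL)$ other operations, and is accurate with probability at least $1-\sqrt\beta$. We make only a moderate number of runs, so all are accurate except with probability at most $\beta^{1/4}$. We assume this from now on.

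*Part 1: Theorem 2.1(i).* Take $K=\lceil(R^2/\epsilon)^{1/J}\rceil$. Then $R^2/\epsilon\le L=\tilde O(1/\epsilon)$ and $K^{9/2}=\tilde O(\epsilon^{-\delta})$. Compute $H=\mathrm{STEP}(J,0,C)$, and put
$$
S=H/L,\qquad \bar X=\frac1L\sum_kX_k.
$$
Lemmas 3.1 and 3.2 give, for every $Z\succeq0$ in $\mathbb E$,
$$
\sum_k\langle F(X_k),X_k-Z\rangle\le(w_J+\xi\sqrt D)\operatorname{tr}Z-\frac{3D}{4K^2}+1. \tag{12}
$$
With $Z=0$, convexity of $X\mapsto\langle F(X),X\rangle$ yields $\langle F(\bar X),\bar X\rangle\le1/L$.

With $Z=X^\star$, the left side of (12) is nonnegative. Since $\xi\sqrt D\le1+D/(4K^2)$, we obtain $D\le2K^2(w_J+2)\le K^2R^2$, and so $\xi\sqrt D\le1$. It follows that
$$
\|S-F(\bar X)\|_2\le\frac1L,\qquad F(\bar X)\succeq-\frac{w_J+1}L\,I.
$$
Thus $\bar X$ and $S$ meet the requirements with accuracy $\epsilon/2$.

Let $X$ be $\bar X$ with its blocks of order one replaced by their computed values. These are nonnegative and have total error at most $\beta$, by Proposition 5.1. Since $\operatorname{tr}\bar X\le R$, the matrix $X$ meets the requirements with accuracy $\epsilon$.

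*Part 2: Theorem 2.1(ii).* The average $\bar X$ is expensive to form. We therefore solve a regularized problem, for which the last iterate suffices. Take
$$
K=\lceil\epsilon^{-1/(J+2)}\rceil,\qquad \mu=\frac1{RK^2L}\le\frac\epsilon R,\qquad \theta=\frac{\mu L}{2w_J}.
$$
Let $\phi(X)=\operatorname{tr}(X\log(X/\beta)-X)$ on the semidefinite cone. The operator $F+\mu\,\partial\phi$ is maximally monotone and coercive, hence surjective [4, Chapter 21]. So there is $Z\succ0$ with
$$
F(Z)+\mu\log(Z/\beta)=0.
$$
By (3) and convexity, $\phi(Z)\le\phi(X^\star)\le\lambda$. The scalar inequality $z\log(z/\beta)-z\ge\lambda z/2-\sqrt\beta$ then bounds the trace of $Z$, and we obtain
$$
\operatorname{tr}Z\le3,\qquad F(Z)\succeq-2\lambda\mu I,\qquad \langle F(Z),Z\rangle\le\mu\nu\beta. \tag{13}
$$

Start from $\Lambda^0=0$. Given $\Lambda^t$, let $X^t=\beta e^{\Lambda^t}$ and compute
$$
H=\mathrm{STEP}\big(J,(X^t)^{1/2},F(X^t)+P\big),\qquad 0\preceq P-\mu\Lambda^t\preceq\beta I,
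$$
$$
0\preceq\Lambda^{t+1}-\Pi_+(\Lambda^t-H/w_J)\preceq\beta I.
$$
The two tolerances allow for approximate evaluation of the matrix functions. They are met by computing to accuracy $\beta/2$ and adding $\beta I/2$.

Put $\kappa_t=\mathrm{KL}(Z\|X^t)$, so that $\kappa_0=\phi(Z)+\nu\beta\le2\lambda$. We show that $\kappa_t\le2\lambda$ implies
$$
\kappa_{t+1}\le(1-\theta)\kappa_t+2\sqrt\beta. \tag{14}
$$
Since $1/\theta$ is moderate, this also preserves the bound $2\lambda$.

By Lemma A.1(i), $\operatorname{tr}X^t\le(\sqrt3+\sqrt{2\lambda})^2\le R_J$. Hence $0\preceq\Lambda^t\preceq2\lambda I$, and (4) holds. Let $Y=\beta\exp(\Lambda^t-H/w_J)$. Identity (17) of the Appendix gives
$$
\langle H,Y-Z\rangle=w_J\big(\kappa_t-\mathrm{KL}(Z\|Y)-\mathrm{KL}(Y\|X^t)\big).
$$
Add (8) with $W=Y^{1/2}$, and use Lemma A.1(i), to obtain
$$
\sum_k\langle G_k,X_k-Z\rangle\le w_J\big(\kappa_t-\mathrm{KL}(Z\|Y)\big)-\frac D{K^2}+\sqrt\beta. \tag{15}
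$$

We next bound the left side from below. Monotonicity and (17) give
$$
\begin{aligned}
\langle F(X_k)+P,X_k-Z\rangle&\ge\mu\langle\log X^t-\log Z,X_k-Z\rangle-3\beta\\
&\ge\mu\kappa_t-\mu\,\mathrm{KL}(X_k\|X^t)-3\beta.
\end{aligned}
$$
We have $\|V_k-(X^t)^{1/2}\|_F^2\le(J+1)D$. By Lemma A.1(ii),
$$
\mu\sum_k\mathrm{KL}(X_k\|X^t)\le6\lambda(J+1)\mu LD\le\frac D{2K^2}.
$$
Also $\|X^t-Z\|_*^2\le4R\kappa_t$, by (2) and Lemma A.1(i). Lemma 3.1 therefore yields
$$
\Big|\sum_k\langle\Delta_k,X_k-Z\rangle\Big|\le\frac D{4K^2}+2\xi\sqrt{RD\kappa_t}\le\frac D{2K^2}+\frac{\mu L}2\kappa_t .
$$
On substituting into (15), the terms in $D$ cancel, and
$$
\mathrm{KL}(Z\|Y)\le(1-\theta)\kappa_t+\sqrt\beta.
$$
In particular $\operatorname{tr}Y\le R$. Moreover $\log X^{t+1}\succeq\log Y$ and $\operatorname{tr}X^{t+1}\le e^\beta(\operatorname{tr}Y+\nu\beta)$. Hence $\kappa_{t+1}\le\mathrm{KL}(Z\|Y)+\sqrt\beta$, which proves (14).

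After $t=\lceil\lambda/\theta\rceil=\tilde O(K^2)$ steps we have $\kappa_t\le\beta^{1/3}$, so $\|X^t-Z\|_*\le\epsilon/20$. We return $\hat U\hat U^T$, where $\|\hat U-(X^t)^{1/2}\|_F\le\beta^3$. By (13), this is an $\epsilon$-solution.

The runs have $\tilde O(K^2L)=\tilde O(1/\epsilon)$ leaves in total. Each outer step also needs an exponential and a projection, which cost $\tilde O(\sum_in_i^{19/8})$ by §5.1. This completes the proof of Theorem 2.1.

*Part 3: Theorem 2.2.* Put $B_i=(A_i+2I)/3$, $\gamma=(p^\star+2)/3\in[\frac13,1]$ and $c=\frac16$. On one block of order $n$ and $m$ scalar blocks, define
$$
F(X,y)=\Big(cI-\sum_iy_iB_i,\ \big(\langle B_i,X\rangle-c\big)_{i\le m}\Big).
$$
The linear part is skew-adjoint, satisfies the required norm bound, and costs $O(N+n^2)$ to apply. An optimal pair for (1), multiplied by $c/\gamma$, solves $(\mathcal P)$ and has trace at most one. So Assumption A holds.

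Let $\eta=\epsilon/400$. A pair $X\succeq0$, $y\ge0$ is an $\eta$-solution exactly when
$$
\sum_iy_iB_i\preceq(c+\eta)I,\qquad \langle B_i,X\rangle\ge c-\eta\ \ (i\le m),\qquad \operatorname{tr}X\le\|y\|_1+6\eta .
$$
If $1/\eta\ge n^{3/8}/2$, Theorem 2.1(ii) finds such a pair within the stated cost. Otherwise we run Part 1 with accuracy $\eta/2$, and recover the matrix block by Proposition 5.2 applied to $I,B_1,\dots,B_m$.

The definition of $\gamma$ gives $\gamma\|y\|_1\le c+\eta$ and $\gamma\operatorname{tr}X\ge c-\eta$. Hence $\gamma\|y\|_1\ge c-7\eta$ and $\gamma\operatorname{tr}X\le c+7\eta$. We return
$$
X/\operatorname{tr}X,\qquad y/\|y\|_1,\qquad \hat p=3(c+\eta)/\|y\|_1-2.
$$
The first inequality of the theorem is immediate. The second follows from
$$
3\gamma\Big(\frac{c+\eta}{c-7\eta}-\frac{c-\eta}{c+7\eta}\Big)\le\epsilon. \qquad∎
$$

## 5 Block Krylov methods for the individual steps

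It remains to implement lines 3 and 7 of Algorithm 1.

**Proposition 5.1.** *Suppose that Assumption A and (4) hold, and that $U^0$ is given to Frobenius accuracy $\beta^3$. The run can be implemented with at most $3L$ applications of $\mathcal M$ and $\tilde O(K^{9/2}sL)$ other operations, so that it is accurate with probability at least $1-\sqrt\beta$. In that event, the blocks of order one of each $X_k$ are computed as nonnegative numbers with total error at most $\beta$.*

### 5.1 Batched evaluation and its cost

Let $\omega(a)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^a$ matrix. It does not change when the three dimensions are permuted. We use the following consequences of [24, Table 1]:
$$
\omega(1)<\tfrac{19}8,\qquad \omega(\tfrac34)<\tfrac{35}{16},\qquad \omega(\tfrac9{32})=2. \tag{16}
$$
Cut the large dimensions into tiles of side $\lceil b^{4/3}\rceil$. The second bound then shows that a product with dimensions $n,n,b$ costs $O(n^2b^{1/4})$ whenever $b\le n^{3/4}$.

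Every dense matrix function that we need can be evaluated to accuracy $\beta^{O(1)}$ with $\tilde O(1)$ matrix products, because the arguments have moderate norm. We use Newton's iteration for inverses and a Taylor polynomial with repeated squaring for exponentials. For $\Pi_+(\Theta)$ we iterate $Q\leftarrow(3Q-Q^3)/2$ from a positive multiple of $\Theta$ of norm at most one, and form $\Theta(I+Q)/2$. No spectral gap is needed, since eigenvalues below the target accuracy may be left unresolved.At node $v$, call block $i$ *explicit* if $\ell_v\ge n_i^{3/8}$, and *sampled* otherwise. Blocks of order one are always explicit. A block that is explicit at $v$ is explicit at every ancestor of $v$. In such a block we compute $V_v$ and $X_v-U_vU_v^T$ directly, at cost $\tilde O(n_i^{19/8})\le\tilde O(n_i^2\ell_v)$.

For the sampled blocks, assign to $v$ its own
$$
b_v=(R\ell_v/\xi)^2=K^4R^6\ell_v^2
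$$
independent random sign vectors $g$, with one entry for each column of $V_v$. Estimate those blocks of $X_v-U_vU_v^T$ by the corresponding diagonal blocks of
$$
\frac1{b_v}\sum_g\big((V_vg)(V_vg)^T-(U_vg)(U_vg)^T\big).
$$
One application of $\mathcal M$ to the assembled blocks gives $G_v$.

The products $V_vg$ are computed in batches. All sign vectors are drawn in advance. When node $a$ is created, we compute $V_ag$ in its sampled blocks for *every vector assigned to a node $v\le a$*. There are at most $(J+1)b_a$ such vectors. At a positive level,
$$
V_ag=(I+H/w_j)^{-1}(U_ag)+\sqrt\beta\,e^{-H/(2u_j)}g',
$$
where $g'$ is the part of $g$ belonging to the new panel. The vectors $U_ag$ have already been computed at the parent, or are obtained by multiplying with an explicit factor.

Suppose that the nodes up to $a$ are regular and that (6) holds for the earlier ones. By (7) and (10),
$$
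-\tfrac12w_jI\preceq H\preceq2RK\ell_aI.
$$
The functions $1/x$ on $[\frac12,M]$ and $e^{-x}$ on $[0,M]$ have polynomial approximations with uniform error $\eta$ and degree $O(\sqrt M\log(M/\eta))$ [21]. We apply them to $I+H/w_j$ and $\lambda I+H/(2u_j)$, with $\eta=\beta^4$. The degrees are $\tilde O(\sqrt{K\ell_a})$. At level zero the degree is $\tilde O(1)$.

An incoming numerical error grows by a factor of at most three per level. All computed factors and vectors therefore have error at most $\beta^2$, and the assembled estimate has numerical error at most $\beta$ in the trace norm.

Split the vectors at node $a$ into $\tilde O(K^4)$ groups of $\ell_a^2$ vectors, and note that $\ell_a^2\le n_i^{3/4}$ in a sampled block. The cost of that block is
$$
\tilde O\big(K^4\cdot\sqrt{K\ell_a}\cdot n_i^2\ell_a^{1/2}\big)=\tilde O(K^{9/2}n_i^2\ell_a).
$$
Since $\sum_a\ell_a=(J+1)L$, this proves the operation count of Proposition 5.1. All degrees are fixed in advance, so the count holds whether or not the run is accurate.

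*Remark.* With classical matrix multiplication, declare a block explicit when $\ell_v\ge n_i^{2/5}$. The same calculation gives an amortized cost of $\tilde O(K^{9/2}n_i^{13/5})$ per leaf. The additional term in Theorem 2.1(ii) then becomes $\epsilon^{-\delta}\sum_in_i^3$.

### 5.2 Error analysis

A sign vector affects no matrix $G$ or $H$ until the node to which it is assigned is reached. The vectors assigned to $v$ are therefore independent of all earlier nodes and of $U_v$ and $V_v$.

We use two concentration inequalities. First, for a fixed matrix $A$ and a random sign vector $g$,
$$
\Pr(\|Ag\|_2>t\|A\|_F)\le2e^{-t^2/2}
$$
by [17, Theorem 3.5]. Second, consider symmetric martingale differences of order $\nu$ whose spectral norms have predictable bounds, with squares summing to at most $\sigma^2$. By the matrix Freedman inequality [23], their sum has norm at least $\lambda\sigma$ with probability at most
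$$
2\nu\exp\Big(-\frac{\lambda^2/2}{1+\lambda/3}\Big)\le2\nu\beta .
$$

At a regular node $v$, let $\Xi_g$ be $\mathcal M$ applied to the sampled blocks of $(V_vg)(V_vg)^T-(U_vg)(U_vg)^T$. Restriction to diagonal blocks does not increase the trace norm, so
$$
\|\Xi_g\|_2\le\|(V_v-U_v)g\|_2\,\|(V_v+U_v)g\|_2 .
$$
This bound is always moderate, and it exceeds $8\lambda\sqrt R\,d_v$ with conditional probability at most $4\beta^2$. Set $\Xi_g'=0$ when it does, and $\Xi_g'=\Xi_g$ otherwise. This truncation changes the conditional mean by at most $\beta$ in norm. With probability at least $1-\beta$, no sample is truncated.

For an interval $\mathcal I$, consider the martingale with increments
$$
\frac{\ell_v}{b_v}\big(\Xi_g'-\mathrm E[\Xi_g'\mid\text{past}]\big),
$$
where $g$ runs over the vectors assigned to the nodes $v\in\mathcal I$. The squared norm bounds at node $v$ sum to
$$
b_v\Big(\frac{16\lambda\sqrt R\,d_v\ell_v}{b_v}\Big)^2=\frac{256\lambda^2\xi^2}R\,d_v^2 .
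$$
Fix $r>0$. Stop the martingale before the first irregular node of the run, and before any node at which the running sum of $d_v^2$ over $\mathcal I$ would exceed $r^2$. Both conditions are predictable. The stopped sum has norm at most $16\lambda^2\xi r/\sqrt R\le\xi r/4$, except with probability $2\nu\beta$.

Take a union bound over the at most $9L^2$ intervals and the $O(\lambda)$ powers of two $r$ in $[\sqrt\beta,\,2\sqrt{27LR}]$. With probability at least $1-\sqrt\beta$, no sample is truncated, and for every interval preceding the first irregular node the martingale sum has norm at most
$$
\frac\xi2\Big(\sum_{v\in\mathcal I}d_v^2\Big)^{1/2}.
$$

On this event, (6) follows by induction on the last node of the interval. The induction hypothesis justifies the numerical error bounds of §5.1. The numerical errors and the truncation bias together contribute at most $2(J+1)L\beta\le\xi\sqrt\beta/2$, while $d_v^2\ge\beta$. This completes the proof of Proposition 5.1. ∎

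### 5.3 Recovering a matrix at low accuracy

**Proposition 5.2.** *Consider an accurate run from Part 1 of Section 4, and a block of order $n$ with $1/\epsilon<n^{3/8}$. Let $\bar X$ denote that block of the average. Given at most $\nu$ symmetric matrices $B_i$ with $\|B_i\|_2\le1$, one can compute $\hat X\succeq0$ in $\tilde O(n^2\epsilon^{-1-\delta})$ operations such that, with probability at least $1-\sqrt\beta$,*
$$
|\langle B_i,\hat X-\bar X\rangle|\le\epsilon\qquad\text{for all }i.
$$

*Proof.* We work in the given block and keep the matrices $G$ and $H$ of all nodes. Let $\hat V_k$ be the factor obtained by using the polynomials of §5.1 at every node on the path to leaf $k$. Then $\|\hat V_k\hat V_k^T-X_k\|_*\le\beta$.

Put $T=1/\epsilon$ and $b=\lambda^2\lceil\sqrt T\rceil$. Let $\Omega_k$ be an $n\times2b$ Gaussian matrix, and let $Q_k$ be an orthonormal basis of the range of $\hat V_k^T\Omega_k$. By [10, Corollary 10.9], the matrix $W_k=\hat V_k(I-Q_kQ_k^T)$ satisfies
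$$
\|W_k\|_2=O\big(\|\hat V_k\|_F/\sqrt b\big)=O\big(\sqrt{R/b}\big),
$$
except with probability $6e^{-b}$. (If $2b>n$, then $W_k=0$ almost surely.) With fresh Gaussian matrices $\Gamma_k$ having $b$ columns, set
$$
\hat X=\frac1L\sum_k\Big(\hat V_kQ_kQ_k^T\hat V_k^T+\frac1bW_k\Gamma_k\Gamma_k^TW_k^T\Big)\succeq0 .
$$
Conditionally on the $\Omega_k$, its mean is $\frac1L\sum_k\hat V_k\hat V_k^T$.

The random part of $\langle B_i,\hat X\rangle$ is a Gaussian quadratic form. Its matrix has $Lb$ diagonal blocks $W_k^TB_iW_k/(Lb)$. Since $L\ge R^2/\epsilon$, its Frobenius norm is
$$
O\big(R/(b\sqrt L)\big)=O(\epsilon/\lambda^2).
$$
By the Hanson–Wright inequality [20], such a form is within $O(\lambda)$ times this norm of its mean, except with probability $2\beta$. A union bound proves the accuracy claim.

All products with the $\hat V_k^T$ can be made in one pass from the leaves upwards, and all products with the $\hat V_k$ in one pass downwards. A node with $\ell$ leaves performs $\tilde O(\sqrt{K\ell})$ multiplications on $\tilde O(\ell\sqrt T)$ vectors. There are two cases.

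- If $\ell\ge\sqrt T$, there are $\tilde O(\ell^2)$ vectors and $\ell=\tilde O(n^{3/8})$. A multiplication costs $\tilde O(n^2\sqrt\ell)$, as in §5.1.
- If $\ell<\sqrt T$, split the vectors into $\tilde O(\sqrt\ell)$ groups of at most $T^{3/4}$. Tiles of side $\lceil T^{8/3}\rceil\le n$ and the last bound in (16) give a cost of $O(n^2T^{\delta/2})$ per group.

Summing over the nodes gives $\tilde O(\sqrt K\,n^2LT^{\delta/2})$, which is within the stated bound. At each leaf, the orthogonalizations cost $O(nb^2)=\tilde O(n^2)$, and forming the contribution to $\hat X$ costs $\tilde O(n^2T^{\delta/2})$. ∎

## 6 Conclusions

Under trace-norm normalization, the $\tilde O(1/\epsilon)$ iteration count for Semidefinite Programming is compatible with almost quadratic amortized work per iteration, at any rank. The iterates never have to be approximated accurately as matrices. It is enough that the errors in their images under the data operator cancel as in (6).

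Two questions remain. The factor $\epsilon^{-\delta}$ arises because each level loses a power of a logarithm, so that we use only a constant number of levels, and it may be removable. We also do not know whether a similar saving is possible for ADMM itself with its Frobenius-norm guarantees.

## Appendix A. Inequalities for the relative entropy

For $Z\succeq0$ and $X\succ0$, let
$$
\mathrm{KL}(Z\|X)=\operatorname{tr}(Z\log Z-Z\log X-Z+X).
$$
For $Y\succ0$, expanding the definitions gives
$$
\langle\log X-\log Y,Y-Z\rangle=\mathrm{KL}(Z\|X)-\mathrm{KL}(Z\|Y)-\mathrm{KL}(Y\|X). \tag{17}
$$
The following comparisons are standard.

**Lemma A.1.**

*(i) $\mathrm{KL}(Z\|X)\ge\|Z^{1/2}-X^{1/2}\|_F^2$.*

*(ii) If $X=UU^T\succeq\beta I$ and $Z=VV^T\preceq I/\beta$, then $\mathrm{KL}(Z\|X)\le6\lambda\|V-U\|_F^2$.*

*Proof.* For $r\ge0$,
$$
(r-1)^2\le2r^2\log r-r^2+1\le\big(2+2\max(0,\log r)\big)(r-1)^2. \tag{18}
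$$
The left inequality follows from $r\log r\ge r-1$. For $r\le1$, the difference between the two sides of the right inequality vanishes at $1$ and has derivative $4(r-1-r\log r)\le0$. For $r\ge1$, it equals $(r-1)(3r-1)-2(2r-1)\log r$, which is nonnegative because $2\log r\le r-1/r$.

Let $(z_i,e_i)$ and $(x_j,f_j)$ be orthonormal eigenpairs of $Z$ and $X$. Apply (18) with $r=\sqrt{z_i/x_j}$, multiply by $x_j\langle e_i,f_j\rangle^2$, and sum over $i$ and $j$. This proves (i). Under the assumptions of (ii), it also gives
$$
\mathrm{KL}(Z\|X)\le(2+2\lambda)\|Z^{1/2}-X^{1/2}\|_F^2.
$$
Part (ii) now follows from the Araki–Yamagami inequality [1],
$$
\|(VV^T)^{1/2}-(UU^T)^{1/2}\|_F^2\le2\|V-U\|_F^2. \qquad∎
$$
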